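\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[lemma]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfy}{\boldsymbol{y}}
\newcommand{\bfX}{\boldsymbol{X}}
\newcommand{\bfY}{\boldsymbol{Y}}
\newcommand{\bfU}{\boldsymbol{U}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\Wval}{W^{\mathrm{val}}}
\newcommand{\Wrank}{W^{\mathrm{rank}}}
\DeclareMathOperator{\E}{E}

\begin{document}

\title{On Recognizing the Terminal Complete Record of Random Vectors with Dependent Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$ independent copies of a random vector in $\R^d$, with a continuous
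distribution function $F$ and arbitrarily dependent components, are observed one by one.
An observation is a complete record if it exceeds all earlier ones in every component. We
ask whether the terminal complete record can be recognized at the moment it is set. The
number $n$ is known, and it may be infinite if there are almost surely finitely many
complete records. If $F$ is known and the values are observed, a single threshold succeeds
with probability at least $1/e$. If $F$ is known but only the complete record times are
observed, a cutoff in time succeeds with probability at least
\[
\kappa=\max_{b>0}\,b\int_1^\infty e^{-bx}\,\frac{\log x}{x}\,\diff x=0.2328\ldots
\]
For each $d\ge2$, both constants are the best that hold for all $F$ and $n$, the second one
even if all relative ranks are observed. If the copula is in a max-domain of attraction and
the components are jointly asymptotically dependent, one rule based on ranks, which does not
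depend on $F$, succeeds with limiting probability at least $1/e$ as $n\to\infty$.
\end{abstract}

\textbf{Keywords and phrases:} Multivariate records, complete records, terminal record,
record times, optimal stopping, secretary problem, max-domain of attraction.

\section{Introduction}

Consider independent and identically distributed (iid) copies $\bfX_1,\bfX_2,\dots$ of a
random vector (rv) $\bfX$ in $\R^d$, whose distribution function (df) $F$ is continuous.
The components of $\bfX$ may depend on each other in any way. Inequalities between vectors
and maxima of vectors are understood componentwise. The rv $\bfX_m$ is a \emph{complete
record} if
\[
\bfX_m>\max_{1\le i<m}\bfX_i,
\]
and $\bfX_1$ counts as one. We write $I_m$ for the indicator of this event, and
\[
T_n:=\max\{m\le n:\ I_m=1\}
\]
for the index of the \emph{terminal} complete record among the first $n$ observations.

For $d\ge2$ the whole sequence may contain only finitely many complete records, see
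\citet{GR89}. Whenever this holds with probability one, and only then, we admit the value
$n=\infty$. It holds in particular for independent components, for which \citet{FKP17}
computed the distributions of $T_\infty$ and $\bfX_{T_\infty}$.

The index $T_n$ depends on the future. In this paper we ask how well an observer who has
just seen a complete record can decide that it is the last one. That is, we look for a
stopping rule $\tau$ with a large success probability $\Pr(\tau=T_n)$. Let $\Wval_n(F)$ be
the supremum of this probability over all rules based on the observed values. Let
$\Wrank_n(F)$ be the supremum over the rules based on the relative ranks of the observations
in each component. Rules may be randomized, and they may depend on $F$ and $n$.

For $d=1$ these are the two classical best choice problems, and
\[
\Wval_n(F)\to0.580\ldots,\qquad \Wrank_n(F)\to1/e,\qquad n\to\infty,
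\]
see \citet{GM66}. For independent components the indicators $I_m$ are independent, so that
the odds theorem of \citet{B00,B03} gives the best rule based on them. In this case even
stopping at $\bfX_1$ succeeds with probability at least $1/2$ if $d\ge2$, by
\citet[Lemma 2.1]{FKP17}. For dependent components, however, the $I_m$ are in general
dependent. Moreover, an observation which is not a complete record can rule out all further
ones. It is then not clear that $\Wval_n(F)$ and $\Wrank_n(F)$ are bounded away from zero.

We show that they are, and we determine the exact bounds. For every $d\ge2$,
\begin{equation}\label{eq:main}
\inf_{F,\,n}\Wval_n(F)=\frac1e,\qquad\qquad \inf_{F,\,n}\Wrank_n(F)=\kappa=0.2328\ldots,
\end{equation}
where $F$ runs through the continuous df on $\R^d$ and $\kappa$ is defined in
\eqref{eq:kappa}. Each of the rules which guarantee these values uses $F$ only through one
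quantile. In Section \ref{sec:terminal} we prove the first equation, with a threshold at the
$1/e$-quantile of the first component of $\bfX_{T_n}$. In Section \ref{sec:times} we prove
the second one, with a rule that looks only at the complete record times and waits until the
quantile of $T_n$ of order $0.392\ldots$ In Section \ref{sec:mda} we suppose that the copula
of $F$ is in a max-domain of attraction, with jointly asymptotically dependent components.
Then the classical constant $1/e$ is recovered from ranks as $n\to\infty$, without knowledge
of $F$.

The closest earlier work is that of \citet{G07}, who studies the recognition of the last
record in a stick-breaking model and obtains $1/e$ as a sharp lower bound there. His model
describes \emph{chain} records from product distributions. A chain record has to exceed only
the previous chain record, so the observations between two records have no effect on the
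future. Other multivariate best choice problems have different targets. \citet{F92} and
\citet{G94} select an observation which is best in at least one component, and \citet{FW10}
and \citet{CKZ26} select one which is not dominated by any other. Complete records in a
max-domain of attraction are studied by \citet{DFZ19}.

The distributions which approach the infima in \eqref{eq:main} reproduce the univariate
problem with a geometric number of observations. That problem was solved by \citet{PS72} for
ranks and by \citet{P87} for values. What is new in \eqref{eq:main} is that no dimension, no
dependence structure and no sample size is less favorable than this one example.

\section{Terminal record}\label{sec:terminal}

Later on we need random sample sizes, so we allow them from the start. A \emph{horizon} is a
random variable $J$ with values in $\{0,1,\dots,\infty\}$ which is independent of the
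observations. For a Borel set $B\subseteq\R^d$ put
\[
N_J(B):=\#\{m\le J:\ I_m=1,\ \bfX_m\in B\},\qquad Z_J(B):=\Pr(N_J(B)=0).
\]
We call a pair of horizons $(J,J')$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\Pr(J\ge m+k)\le\Pr(J\ge m)\Pr(J'\ge k),\qquad \Pr(J'\ge k)\le\Pr(J\ge k)
\end{equation}
for all integers $m,k\ge1$. The second condition implies $Z_J\le Z_{J'}$. We use three
admissible pairs: $J=J'$ is constant; $J=J'$ is geometric on $\{0,1,\dots\}$; $J$ takes
values in $\{j,j+1\}$ and $J'=j$.

Fix an admissible pair. Let $\bfY$ be distributed as the last complete record among $J'$
observations, with $\bfY=(-\infty,\dots,-\infty)$ if there is no observation, and let $\bfY$
be independent of $J,\bfX_1,\bfX_2,\dots$ A Borel set $A\subseteq\R^d$ is an \emph{upper
set} if $\bfx\in A$ and $\bfy>\bfx$ imply $\bfy\in A$. Successive complete records increase,
and so
\begin{equation}\label{eq:upper}
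\Pr(\bfY\in A)=1-Z_{J'}(A)\qquad\text{for every upper set }A.
\end{equation}
The first lemma compares the future after a complete record with a fresh start.

\begin{lemma}\label{lem:restart}
Let $\tau$ be the index of the first complete record in a Borel set $B$, and let $A$ be an
upper set. Then
\[
\Pr\big(I_m=1\text{ and }\bfX_m\in A\text{ for some }m\in(\tau,J]\big)
\le\Pr\big(N_J(B)\ge1,\ \bfX_\tau<\bfY,\ \bfY\in A\big).
\]
\end{lemma}

\begin{proof}
Condition on $\tau=m\le J$ and on $\bfX_1,\dots,\bfX_m$. A later observation is a complete
record if and only if it exceeds $\bfX_m$ and is a complete record of the shifted sequence
$\bfX_{m+1},\bfX_{m+2},\dots$ This sequence is a copy of the original one. The remaining
horizon $J-m$ is independent of it and, by \eqref{eq:adm}, stochastically not larger than
$J'$. Now apply \eqref{eq:upper} to the upper set $A\cap\{\bfy:\bfy>\bfX_m\}$.
\end{proof}

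All our lower bounds rest on the next result. We use the convention $0\log0=0$.

\begin{lemma}\label{lem:key}
Let $(J,J')$ be admissible and let $A$ be an upper set. Put $z:=Z_J(A)$ and
\[
w(\bfx):=Z_J\big(A\cap\{\bfy:\bfy<\bfx\}\big).
\]
Then
\begin{align}
\Pr(N_J(A)\ge2)&\le\int_0^1\Pr(w(\bfY)<t)\,\diff t,\label{eq:key1}\\
\Pr(w(\bfY)<t)&\le(1-z/t)_+,\qquad 0<t<1.\label{eq:key2}
\end{align}
In particular,
\begin{equation}\label{eq:entropy}
\Pr(N_J(A)=1)\ge-z\log z.
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:restart} with $B=A$. Given $\bfY=\bfx$, the event on the right-hand
side requires a complete record in $A\cap\{\bfy:\bfy<\bfx\}$ up to time $J$. Hence
$\Pr(N_J(A)\ge2)\le\E(1-w(\bfY))$, which is \eqref{eq:key1}.

For $\theta\in\R$ split $A$ into
\[
A_\theta^-:=A\cap\{\bfy:y_1<\theta\},\qquad A_\theta^+:=A\cap\{\bfy:y_1\ge\theta\}.
\]
The set $A_\theta^+$ is an upper set, and complete records in $A_\theta^+$ occur later than
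those in $A_\theta^-$. Lemma \ref{lem:restart}, equation \eqref{eq:upper} and
$Z_J\le Z_{J'}$ give
\[
\Pr\big(N_J(A_\theta^-)\ge1,\ N_J(A_\theta^+)\ge1\big)
\le\big(1-Z_J(A_\theta^-)\big)\big(1-Z_J(A_\theta^+)\big).
\]
Two events have the same covariance as their complements. Therefore
\begin{equation}\label{eq:submult}
z\le Z_J(A_\theta^-)\,Z_J(A_\theta^+)\le Z_J(A_\theta^-)\,Z_{J'}(A_\theta^+).
\end{equation}
Put $Y^*:=Y_1$ if $\bfY\in A$, and $Y^*:=-\infty$ otherwise. By \eqref{eq:upper},
\[
\Psi(\theta):=\Pr(Y^*<\theta)=Z_{J'}(A_\theta^+).
\]
Suppose that $w(\bfx)<t<1$. Then some point of $A$ lies below $\bfx$, so that $\bfx\in A$.
Moreover $Z_J(A_{x_1}^-)\le w(\bfx)<t$, and \eqref{eq:submult} yields $\Psi(x_1)\ge z/t$.
Consequently,
\[
\Pr(w(\bfY)<t)\le\Pr(\Psi(Y^*)\ge z/t)\le(1-z/t)_+ .
\]
The last step holds because $\Psi$ is the left-continuous df of $Y^*$, so that $\Psi(Y^*)$
is stochastically not larger than a uniform random variable on $(0,1)$. This proves
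\eqref{eq:key2}. Together with \eqref{eq:key1} it gives $\Pr(N_J(A)\ge2)\le1-z+z\log z$.
Since $\Pr(N_J(A)\ge1)=1-z$, inequality \eqref{eq:entropy} follows.
\end{proof}

\begin{theorem}\label{th:values}
Let $F$ be a continuous df on $\R^d$. Let $n\in\N$, or let $n=\infty$ and the number of
complete records be almost surely finite. Choose $\theta$ such that
$\Pr(X_{T_n,1}\le\theta)=1/e$, and let $\tau$ be the index of the first complete record
whose first component exceeds $\theta$. Then
\[
\Pr(\tau=T_n)\ge1/e.
\]
\end{theorem}

\begin{proof}
The first component $X_{T_n,1}$ of the terminal record has no atoms, because none of the
$X_{m,1}$ has. Thus $\theta$ exists. With $A=\{\bfy:y_1>\theta\}$ we have $Z_n(A)=1/e$, and
$\tau=T_n$ if and only if $N_n(A)=1$. Apply \eqref{eq:entropy} with $J=J'=n$.
\end{proof}

The following distributions show that the constant cannot be improved.

\begin{ex}\label{ex:shuffle}
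Let $0<\varepsilon<1/e$, let $U$ be uniform on $(0,1)$, and denote by $F_\varepsilon$ the df
of
\[
\bfX=\begin{cases}(U,\,U+\varepsilon),& U<1-\varepsilon\quad\text{(first kind)},\\
(U,\,U+\varepsilon-1),& U\ge1-\varepsilon\quad\text{(second kind)}.\end{cases}
\]
For $d>2$ repeat the second component. All margins are uniform. Points of different kinds
are incomparable, so there is no further complete record once both kinds have appeared.
Hence $T_\infty$ is finite, and
\begin{equation}\label{eq:trunc}
\Pr(T_n\ne T_\infty)\le(1-\varepsilon)^n+\varepsilon^n.
\end{equation}
Let $G$ be the number of observations before the first one of the second kind, so that
$\Pr(G=i)=\varepsilon(1-\varepsilon)^i$, $i\ge0$. On the event $\{G\ge1\}$, the complete
records are the univariate records among $U_1,\dots,U_G$.
\end{ex}

\begin{prop}\label{prop:sharp1}
We have $\limsup_{n\to\infty}\Wval_n(F_\varepsilon)\le\Wval_\infty(F_\varepsilon)\le1/e+\varepsilon$.
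\end{prop}

\begin{proof}
The first inequality follows from \eqref{eq:trunc}. Let $1-h_k$ be the $k$-th record value
of $U_1,U_2,\dots$, and put $h_0=1$. Given all observations up to the $k$-th record,
$h_{k+1}$ is uniform on $(0,h_k)$. On $\{G\ge1\}$ the complete records correspond to the $k$
with $h_k>\varepsilon$, and stopping at such a record succeeds with probability
$\varepsilon/h_k$. Put $v(h):=\max(\varepsilon/h,1/e)$ for $h>\varepsilon$, and $v(h):=0$
otherwise. The mean of $v$ over $(0,h)$ equals $(\varepsilon/h)\log(h/\varepsilon)\le1/e$
for $\varepsilon<h\le e\varepsilon$, and it equals $1/e$ for $h>e\varepsilon$. Thus $v(h_k)$
is a nonnegative supermartingale which starts at $1/e$ and dominates the reward. Optional
stopping and $\Pr(G=0)=\varepsilon$ give the second inequality.
\end{proof}

Theorem \ref{th:values} and Proposition \ref{prop:sharp1} prove the first equation in
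\eqref{eq:main}. For $d=1$ the bound $1/e$ holds for independent observations even if their
distributions differ, see \citet{AI16}. For $d\ge2$ it does not.

\begin{ex}
Let $\bfX_1,\dots,\bfX_n$ be independent, with $\bfX_m=(m,m)$ with probability
$1-\varepsilon$ and $\bfX_m=(n+m,-m)$ otherwise. Independent uniform noise on $(0,1)^2$ can
be added to make the df continuous. A complete record of the first type, set before time
$n$, is terminal with conditional probability $\varepsilon$. A point of the second type is a
complete record only for $m=1$. So no rule succeeds with probability larger than
$2\varepsilon+(1-\varepsilon)^n$.
\end{ex}

\section{Complete record times}\label{sec:times}

From now on the values are hidden. The \emph{cutoff rule}
\[
\tau_s:=\inf\{m>s:\ I_m=1\},\qquad s=0,1,\dots,
\]
uses only the complete record times. It succeeds if and only if the number
$N(s,n]:=\sum_{s<m\le n}I_m$ equals one. We first bound its success probability by a
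functional of one monotone function, and then we solve the resulting extremal problem. The
conclusion is Theorem \ref{th:times}.

Throughout, $\xi$ denotes a standard exponential random variable, and $\{F>v\}$ stands for
the upper set $\{\bfy:F(\bfy)>v\}$. A cutoff in time acts like a random threshold on $F$.

\begin{lemma}\label{lem:repr}
Let $1\le k\le n$ be an integer, and let $V$ be independent of the observations with df
$v^k$, $0\le v\le1$. Then $N(k,n]$ has the same distribution as $N_{n-k}(\{F>V\})$.
\end{lemma}

\begin{proof}
The complete records with index in $(k,n]$ are those complete records of the shifted
sequence $(\bfX_m)_{k<m\le n}$ which exceed $\max_{m\le k}\bfX_m$. There are at least $i$ of
them if and only if the $i$-th last complete record of the shifted sequence exists and
exceeds this maximum. Given that this record equals $\bfy$, it does so with probability
$F(\bfy)^k=\Pr(F(\bfy)>V)$.
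\end{proof}

In order to reach a prescribed quantile of $T_n$ exactly, we randomize between two
neighboring cutoffs.

\begin{lemma}\label{lem:reduce}
Let $1\le s<n$, and let $K\in\{s,s+1\}$ be independent of the observations. There is a
nonincreasing function $z:(0,\infty)\to[0,1]$ such that $\Pr(T_n\le K)=\E z(\xi)$ and
\[
\Pr(N(K,n]\ge2)\le\Phi(z):=\int_0^\infty e^{-x}\int_0^1
\min\Big\{\Big(1-\frac{z(x)}t\Big)_+,\ 1-z(tx)\Big\}\,\diff t\,\diff x.
\]
\end{lemma}

\begin{proof}
Put $a:=\Pr(K=s+1)$, $J:=n-K$ and $j:=n-s-1$. Let $(K,V)$ be independent of the
observations, where $V$ has df $v^k$ given $K=k$. The unconditional df of $V$ is
$\gamma(v)=v^s(1-a+av)$, and so $\xi:=-\log\gamma(V)$ is standard exponential. Define
\[
\eta(\bfy):=-\log\gamma(F(\bfy)),\qquad A_x:=\{\bfy:\eta(\bfy)<x\}.
\]
By Lemma \ref{lem:repr}, $N(K,n]$ is distributed as $N_J(A_\xi)$. We set
\[
z(x):=\Pr(N_J(A_x)=0\mid\xi=x),
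\]
so that $\E z(\xi)=\Pr(T_n\le K)$. The conditional probability
\[
\Pr(K=s+1\mid V=v)=\frac{a(s+1)v}{(1-a)s+a(s+1)v}
\]
is nondecreasing in $v$. Hence the conditional law of $J$, given $\xi=x$, is stochastically
nondecreasing in $x$. The sets $A_x$ increase as well, and therefore $z$ is nonincreasing.
From $J\ge j$ we also get
\begin{equation}\label{eq:zj}
z(x)\le Z_j(A_x),\qquad x>0.
\end{equation}

Now condition on $\xi=x$, and write $A_x=\{F>v\}$ with $\gamma(v)=e^{-x}$. The pair $(J,j)$
is admissible under the conditional law, and we apply Lemma \ref{lem:key} with $A=A_x$. We
claim that the function $w$ of that lemma satisfies
\begin{equation}\label{eq:wlow}
w(\bfy)\ge\frac{1-F(\bfy)}{1-v}\ge\frac{\eta(\bfy)}x,\qquad\bfy\in A_x.
\end{equation}
To see this, put $B:=A_x\cap\{\bfy':\bfy'<\bfy\}$ and
$H(u):=\Pr(\bfX<\bfy,\ X_1\le u)$, where $X_1$ is the first component of $\bfX$. The
function $H$ is continuous and increases from $0$ to $F(\bfy)$. For $\bfy'\in B$ we have
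$H(y_1')\ge F(\bfy')>v$, and thus
\[
\Pr(\bfX\in B)\le\Pr(\bfX<\bfy,\ H(X_1)>v)=F(\bfy)-v.
\]
If $\Pr(\bfX\in B)=0$, then $w(\bfy)=1$. Otherwise note that no complete record falls into
$B$ if the sequence leaves $\{\bfy':\bfy'<\bfy\}$ before it visits $B$. This happens with
probability
\[
\frac{1-F(\bfy)}{1-F(\bfy)+\Pr(\bfX\in B)}\ge\frac{1-F(\bfy)}{1-v},
\]
which is the first inequality in \eqref{eq:wlow}. The second one holds because
$h\mapsto-\log\gamma(1-h)$ is convex and vanishes at $0$, and $1-F(\bfy)<1-v$.

Outside $A_x$ we have $w=1$. For $0<t<1$, the event $w(\bfY)<t$ therefore implies
$\bfY\in A_{tx}$ by \eqref{eq:wlow}. From \eqref{eq:upper} and \eqref{eq:zj} we obtain
\[
\Pr(w(\bfY)<t)\le1-Z_j(A_{tx})\le1-z(tx).
\]
Insert the minimum of this bound and \eqref{eq:key2} into \eqref{eq:key1}, and integrate
over the distribution of $\xi$.
\end{proof}

It remains to maximize $\Phi(z)$ for a given value of $\E z(\xi)$. Let $\mu$ be the measure
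$e^{-x}x^{-1}\diff x$ on $(0,\infty)$, and define for $b>0$
\[
g_0(b):=\mu((b,\infty))=\int_0^\infty\exp(-be^v)\,\diff v,\qquad
g_1(b):=\int_0^\infty v\exp(-be^v)\,\diff v,
\]
with $g_0(\infty)=g_1(\infty)=0$. We have $g_1'(b)=-g_0(b)/b$. The ratio $g_1(b)/g_0(b)$ is
the mean of the density proportional to $\exp(-be^v)$, $v>0$. These densities have a
monotone likelihood ratio, so $g_1/g_0$ is strictly decreasing. Put
\begin{align}
q(b)&:=\E\min(1,b/\xi)=1-e^{-b}+b\,g_0(b)=1-\int_b^\infty g_0(c)\,\diff c,\label{eq:q}\\
f(b)&:=b\,g_1(b)=\int_b^\infty\big(g_0(c)-g_1(c)\big)\,\diff c.\label{eq:f}
\end{align}
The function $q$ is an increasing bijection from $(0,\infty)$ onto $(0,1)$. The function $f$
vanishes at $0$ and at $\infty$, and it attains its maximum at the unique root $b_*$ of
$g_0=g_1$. We define
\begin{equation}\label{eq:kappa}
\kappa:=f(b_*)=\max_{b>0}\,b\int_1^\infty e^{-bx}\,\frac{\log x}x\,\diff x,\qquad
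q_*:=q(b_*)=1-e^{-b_*}+\kappa.
\end{equation}
Numerically, $b_*\approx0.174$, $\kappa=0.2328\ldots$ and $q_*=0.392\ldots$

The next lemma is a single-crossing argument of the kind used by \citet{KN63}. For a Borel
set $S\subseteq(0,\infty)$ write
\[
\ell_S(x):=\int_{S\cap(0,x)}\frac{\diff u}u.
\]

\begin{lemma}\label{lem:cross}
Suppose that $\mu(S)=g_0(\beta)$ with $0<\beta<\infty$. If
$\varphi:[0,\infty)\to[0,\infty)$ is nondecreasing, then
\[
\int_S\varphi(\ell_S)\,\diff\mu\le\int_0^\infty\varphi(v)\exp(-\beta e^v)\,\diff v.
\]
If $\varphi$ is nonincreasing, the reverse inequality holds. There is equality for
$S=(\beta,\infty)$.
\end{lemma}

\begin{proof}
Put $x(v):=\inf\{x:\ell_S(x)>v\}$, with $\inf\emptyset=\infty$. The substitution
$v=\ell_S(x)$ turns the left-hand side into $\int_0^\infty\varphi(v)e^{-x(v)}\diff v$. For
$S=(\beta,\infty)$ we have $x(v)=\beta e^v$. In general,
$\ell_S(x')-\ell_S(x)\le\log(x'/x)$ for $x<x'$, so that $x(v)e^{-v}$ is nondecreasing. The
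difference $e^{-x(v)}-\exp(-\beta e^v)$ has integral zero by assumption. Hence there is a
$v_0$ such that it is nonnegative for $v<v_0$ and nonpositive for $v>v_0$. Integrating it
against $\varphi(v)-\varphi(v_0)$ proves both inequalities.
\end{proof}

\begin{prop}\label{prop:extremal}
Let $z:(0,\infty)\to[0,1]$ be nonincreasing with $\E z(\xi)=q(b)$ for some $b>0$. Then
\[
\Phi(z)\le\int_b^\infty g_1(c)\,\diff c,
\]
with equality for $z(x)=\min(1,b/x)$.
\end{prop}

\begin{proof}
We decompose $\Phi$ along the level sets of $\psi(x):=xz(x)$. For $c>0$ put
\[
R_c:=\{x:\psi(x)>c\}\subseteq(c,\infty),\qquad S_c:=(c,\infty)\setminus R_c,
\]
and define $\beta(c)\in[c,\infty]$ by $g_0(\beta(c))=\mu(S_c)$. A point $x$ belongs to $S_c$
if and only if $\psi(x)\le c<x$. By Fubini's theorem and \eqref{eq:q},
\begin{equation}\label{eq:mass}
\int_0^\infty g_0(\beta(c))\,\diff c=\int_0^\infty(x-\psi(x))\,\mu(\diff x)
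=1-q(b)=\int_b^\infty g_0(c)\,\diff c.
\end{equation}
With $u=tx$, the inner integral in the definition of $\Phi(z)$ becomes
\[
\frac1x\int_0^x\big(u-\max\{\psi(x),\psi(u)\}\big)_+\,\frac{\diff u}u.
\]
The positive part is the length of the set of all $c$ for which both $u$ and $x$ belong to
$S_c$. Lemma \ref{lem:cross} with $\varphi(v)=v$ thus gives
\begin{equation}\label{eq:layers}
\Phi(z)=\int_0^\infty\int_{S_c}\ell_{S_c}\,\diff\mu\,\diff c
\le\int_0^\infty g_1(\beta(c))\,\diff c.
\end{equation}
For $z(x)=\min(1,b/x)$ we have $S_c=\emptyset$ if $c<b$, and $S_c=(c,\infty)$ otherwise.
This proves the assertion about equality. For general $z$ we establish two properties of
the function $\beta$.

\emph{Step 1: $\beta(c)\ge b$ for all $c>0$.} We may assume that $\beta(c)<\infty$. If
$u\in S_c$ and $u<x$, then $z(x)\le z(u)\le c/u$. Let $u^*$ be the supremum of these $u$. We
obtain $z(x)\le c/u^*$, while $\ell_{S_c}(x)\le\log(u^*/c)$. Hence
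$z(x)\le\exp(-\ell_{S_c}(x))$, and this is trivially true if there is no such $u$. By
Fubini's theorem and Lemma \ref{lem:cross} with $\varphi(v)=e^{-v}$,
\[
1-q(b)\ge\E\big(1-e^{-\ell_{S_c}(\xi)}\big)=\int_{S_c}e^{-\ell_{S_c}}\,\diff\mu
\ge\int_{\beta(c)}^\infty\frac{\beta(c)}x\,\mu(\diff x)=1-q(\beta(c)).
\]
As $q$ is strictly increasing, the claim follows.

\emph{Step 2: $\beta(c+\delta)\le\beta(c)+\delta$ for all $c,\delta>0$.} Define
$\rho(c)\in[c,\infty]$ by $g_0(\rho(c))=\mu(R_c)$, so that $\mu(S_c)=\mu((c,\rho(c)))$. We
first show that
\begin{equation}\label{eq:rho}
\rho(\lambda c)\ge\lambda\rho(c),\qquad\lambda>1.
\end{equation}
Assume that $\rho(\lambda c)<\infty$, and let $x_0:=\inf R_{\lambda c}$. Then
$0<x_0\le\rho(\lambda c)$. For $u\in(x_0/\lambda,x_0)$ there is an $x\in R_{\lambda c}$ with
$u<x<\lambda u$, and so $\psi(u)\ge uz(x)\ge\psi(x)/\lambda>c$. Thus $R_c$ contains the
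disjoint sets $R_{\lambda c}$ and $(x_0/\lambda,x_0)$. The function
$x\mapsto\mu((x/\lambda,x))=\int_{1/\lambda}^1e^{-xt}t^{-1}\diff t$ is decreasing. Therefore
\[
g_0(\rho(c))\ge g_0(\rho(\lambda c))+\mu\big((\rho(\lambda c)/\lambda,\,\rho(\lambda c))\big)
=g_0(\rho(\lambda c)/\lambda),
\]
which is \eqref{eq:rho}. Now let $\beta(c)<\infty$ and take $\lambda=1+\delta/c$. We use
\eqref{eq:rho}, and then Lemma \ref{lem:cross} for the interval $S=(c,\rho(c))$ with
$\varphi(v)=\exp(-\delta e^v)$:
\[
\begin{split}
g_0(\beta(c+\delta))&\ge\mu\big((\lambda c,\lambda\rho(c))\big)
=\int_c^{\rho(c)}e^{-\delta x/c}\,\mu(\diff x)\\
&\ge\int_0^\infty\exp(-\delta e^v)\exp(-\beta(c)e^v)\,\diff v=g_0(\beta(c)+\delta).
\end{split}
\]
As $g_0$ is strictly decreasing, the claim follows.

\emph{Step 3: conclusion.} Put $\beta_0:=\inf_c\beta(c)$. By Step 1 and \eqref{eq:mass},
$b\le\beta_0<\infty$. Let $\pi$ be the image of Lebesgue measure under $\beta$, restricted
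to $[\beta_0,\infty)$. It is locally finite by \eqref{eq:mass}. Take $y>\beta_0$ and let
$c_1:=\sup\{c:\beta(c)\le y\}$, which is finite because $\beta(c)\ge c$. Step 2 shows that
\[
y<\beta(c)\le y+c-c_1,\qquad c>c_1.
\]
Hence $\pi((y,y+\delta])\ge\delta$ for all $\delta>0$. So $\pi$ is the sum of Lebesgue
measure on $[\beta_0,\infty)$ and a nonnegative measure $\pi'$ on the same set. Equation
\eqref{eq:mass} states that $\int g_0\,\diff\pi'=\int_b^{\beta_0}g_0(c)\,\diff c$. Since
$g_1/g_0$ is decreasing,
\[
\int g_1\,\diff\pi'\le\frac{g_1(\beta_0)}{g_0(\beta_0)}\int_b^{\beta_0}g_0(c)\,\diff c
\le\int_b^{\beta_0}g_1(c)\,\diff c.
\]
Adding $\int_{\beta_0}^\infty g_1(c)\,\diff c$ to both sides, we see that the right-hand
side of \eqref{eq:layers} is at most $\int_b^\infty g_1(c)\,\diff c$.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{th:times}
Let $F$ and $n$ be as in Theorem \ref{th:values}, and let $s\ge0$ be the largest integer
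with $\Pr(T_n\le s)<q_*$. Then
\[
\max\big\{\Pr(\tau_s=T_n),\ \Pr(\tau_{s+1}=T_n)\big\}\ge\kappa.
\]
\end{theorem}

\begin{proof}
If $s=0$, then $\Pr(\tau_0=T_n)=\Pr(T_n=1)\ge q_*>\kappa$. Otherwise $1\le s<n$, and we can
choose the distribution of $K\in\{s,s+1\}$ such that $\Pr(T_n\le K)=q_*=q(b_*)$. Lemma
\ref{lem:reduce}, Proposition \ref{prop:extremal} and equations \eqref{eq:q} and
\eqref{eq:f} yield
\[
\Pr(\tau_K=T_n)=1-q(b_*)-\Pr(N(K,n]\ge2)\ge\int_{b_*}^\infty\big(g_0(c)-g_1(c)\big)\,\diff c=\kappa.
\]
The left-hand side is a weighted mean of the two probabilities in the assertion.
\end{proof}

Access to all relative ranks does not improve the constant. This follows from the problem
with a geometric sample size of \citet{PS72}; we include the short computation.

\begin{prop}\label{prop:sharp2}
For the df $F_\varepsilon$ of Example \ref{ex:shuffle},
\[
\limsup_{n\to\infty}\Wrank_n(F_\varepsilon)\le\Wrank_\infty(F_\varepsilon)\le\kappa+o(1),
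\qquad\varepsilon\downarrow0.
\]
\end{prop}

\begin{proof}
The first inequality follows from \eqref{eq:trunc}. For the second one we discard the event
$\{G=0\}$, which has probability $\varepsilon$. Up to time $G$, the observer sees the
relative ranks of a univariate iid sequence which is independent of $G$. Stopping at a
record of that sequence at time $k$ has the expected reward
\[
\sum_{i\ge k}\frac ki\Pr(G=i)=ka_k,\qquad a_k:=\sum_{i\ge k}\frac{\varepsilon(1-\varepsilon)^i}i.
\]
Whatever the first $k$ relative ranks are, the next record occurs at time $i+1>k$ with
probability $k/(i(i+1))$. Waiting for it has the expected reward
$k\sum_{i\ge k}a_{i+1}/i$. The numbers $D_k:=a_k-\sum_{i\ge k}a_{i+1}/i$ tend to zero and
satisfy
\[
D_k-D_{k+1}=\frac{\varepsilon(1-\varepsilon)^k}k
\Big(1-\sum_{i\ge1}\frac{(1-\varepsilon)^i}{k+i}\Big).
\]
The last factor increases to $1$ with $k$. So $D_k$ increases up to some index and then
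decreases to zero, and $D_k\ge0$ implies $D_{k+1}\ge0$. Thus, once stopping is at least as
good as waiting for the next record, it remains so. The rewards are bounded and tend to
zero. In this monotone case it is optimal to stop at the first record with $D_k\ge0$, see
\citet[Ch.~3]{CRS71}. This is a cutoff rule.

The cutoff $0$ has the reward $a_1=\varepsilon\log(1/\varepsilon)$. For a cutoff $s\ge1$ we
use $a_{i+1}\le\varepsilon g_0(\varepsilon i)$ and obtain
\[
s\sum_{i\ge s}\frac{a_{i+1}}i
\le\varepsilon g_0(\varepsilon s)+\varepsilon s\int_s^\infty\frac{g_0(\varepsilon x)}x\,\diff x
=\varepsilon g_0(\varepsilon s)+f(\varepsilon s)\le\varepsilon g_0(\varepsilon)+\kappa.
\]
Since $\varepsilon g_0(\varepsilon)\to0$, the proof is complete.
\end{proof}

The complete record times are determined by the relative ranks. Theorem \ref{th:times} and
Proposition \ref{prop:sharp2} therefore prove the second equation in \eqref{eq:main}.

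\section{Max-domain of attraction}\label{sec:mda}

In this final section we show that the gap between $\kappa$ and $1/e$ disappears under
asymptotic dependence. Let $C$ be the copula of $F$, and let $\bfU_m$ be obtained from
$\bfX_m$ by applying the marginal df to its components. Then $F(\bfX_m)=C(\bfU_m)$, and the
two sequences almost surely have the same complete record times. With $\one=(1,\dots,1)$ we
assume that
\begin{equation}\label{eq:mda}
\|\bfy\|_D:=\lim_{t\downarrow0}\frac{1-C(\one-t\bfy)}t\ \text{ exists for all }\bfy\in[0,\infty)^d,
\qquad
\chi:=\lim_{t\downarrow0}\frac{\Pr(\bfU_1>(1-t)\one)}t>0.
\end{equation}
The first condition says that $C$ is in the max-domain of attraction of an extreme value
distribution. It implies that the limit $\chi$ exists, and $\chi>0$ means that the dual
$D$-norm function does not vanish, see \citet{DFZ19}. Nothing is required of the margins
beyond continuity.

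We use the following standard consequence of \eqref{eq:mda}, see
\citet[Proposition 3.21 and Section 5.4]{R87}. As $j\to\infty$, the points
$(m/j,\ j(\one-\bfU_m))$, $m\le j$, converge in distribution to a Poisson process $\Pi$ on
$[0,1]\times([0,\infty]^d\setminus\{(\infty,\dots,\infty)\})$ with intensity
$\diff t\times\nu$. Here the sets $\{\bfy:\min_iy_i\le r\}$ are compact, and
\[
\nu(rB)=r\nu(B),\qquad\nu(\{\bfy:y_i\le r\})=r,\qquad\nu([0,1]^d)=\chi.
\]
The homogeneity of $\nu$ allows us to exchange the scales of time and value, as is familiar
for univariate records \citep{G04}. It turns the random threshold of Lemma \ref{lem:repr}
into a geometric horizon, to which Lemma \ref{lem:key} applies.

\begin{prop}\label{prop:mda}
Let $F$ be continuous and satisfy \eqref{eq:mda}. For $0<\alpha<1$ the limits
\[
Q(\alpha):=\lim_{n\to\infty}\Pr(T_n\le\alpha n),\qquad
p(\alpha):=\lim_{n\to\infty}\Pr(\tau_{\lfloor\alpha n\rfloor}=T_n)
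\]
exist. The function $Q$ is a continuous increasing bijection of $(0,1)$, and
\[
p(\alpha)\ge-Q(\alpha)\log Q(\alpha).
\]
\end{prop}

\begin{proof}
Call a point $(t,\bfy)$ of $\Pi$ a record if $\bfy$ is finite and is smaller, in every
component, than all points with an earlier time. Let $\Lambda(c)$ be the number of records
with $\|\bfy\|_D<c$. We claim that
\begin{equation}\label{eq:conv}
N_j(\{F>v_j\})\to\Lambda(c)\ \text{ in distribution if }\ j\to\infty,\ j(1-v_j)\to c\in(0,\infty).
\end{equation}
Indeed, $j(1-C(\one-\bfy/j))$ is at least $\max_iy_i$ and converges to $\|\bfy\|_D$ locally
uniformly. For large $j$, both counts therefore depend only on the points in the compact set
where $\min_iy_i\le c+1$. Almost surely, $\Pi$ has finitely many points there and none on
the boundary. They have distinct times and no ties in finite components, and none of them
has $\|\bfy\|_D=c$, by the homogeneity of $\nu$. So \eqref{eq:conv} follows from the
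extended continuous mapping theorem.

Put $r:=(1-\alpha)/\alpha$ and $s:=\lfloor\alpha n\rfloor$, and let $\xi$ be independent of
the observations and of $\Pi$. Take $V=e^{-\xi/s}$ in Lemma \ref{lem:repr}. Then
$(n-s)(1-V)\to r\xi$, and conditioning on $\xi$ in \eqref{eq:conv} shows that $N(s,n]$
converges in distribution to $\Lambda(r\xi)$. Hence
\[
Q(\alpha)=\Pr(\Lambda(r\xi)=0),\qquad p(\alpha)=\Pr(\Lambda(r\xi)=1).
\]
On the other hand, $J:=\lfloor n\xi\rfloor$ is a geometric horizon and $Jr/n\to r\xi$. By
\eqref{eq:conv}, $N_J(\{F>1-r/n\})$ has the same limit $\Lambda(r\xi)$. This count satisfies
\eqref{eq:entropy} for every $n$, and passing to the limit gives the asserted inequality.

It remains to study
\[
Q(\alpha)=\int_0^\infty\Pr(\Lambda(rx)=0)\,e^{-x}\,\diff x.
\]
The function $c\mapsto\Pr(\Lambda(c)=0)$ is nonincreasing, and it tends to $1$ as
$c\downarrow0$ because $\E\Lambda(c)\le c$. The stated properties of $Q$ follow once we show
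that it tends to $0$ as $c\to\infty$, that is, that $\Pi$ almost surely has a record.

Let $E_t$ be the event that there is a record up to time $t$. Its probability does not
depend on $t\in(0,1]$, since the intensity is invariant under
$(t,\bfy)\mapsto(t/\lambda,\lambda\bfy)$. It is positive: as $\chi>0$, with positive
probability there is exactly one point with $\min_iy_i\le1$, and this point lies in
$[0,1]^d$. The decreasing intersection $\bigcap_kE_{1/k}$ has the same probability. It is a
tail event for the independent restrictions of $\Pi$ to the time intervals $(1/(k+1),1/k]$.
By Kolmogorov's zero-one law, this probability is one.
\end{proof}

The cutoff $\alpha_*:=Q^{-1}(1/e)$ depends on the copula, but it can be learned from the
early observations. Put $k:=\lfloor n^{1/3}\rfloor$ and split the first $k^2$ observations
into $k$ consecutive blocks of length $k$. Regard each block as a sample of its own, and
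note the position of its terminal complete record within the block. Let $k\hat\alpha_n$ be
the $\lceil k/e\rceil$-th smallest of these $k$ positions, and define
\[
\hat\tau_n:=\tau_{\lceil\hat\alpha_nn\rceil}.
\]
Since $\hat\alpha_nn\ge n/k\ge k^2$, this is a stopping rule. It uses only $n$ and the
relative ranks.

\begin{theorem}\label{th:mda}
For every $d$ and every continuous df $F$ on $\R^d$ which satisfies \eqref{eq:mda},
\[
\lim_{n\to\infty}\Pr(\hat\tau_n=T_n)=p(\alpha_*)\ge1/e.
\]
\end{theorem}

\begin{proof}
For $0<\alpha<1$, the fraction of blocks with a position not exceeding $\alpha k$ has mean
$\Pr(T_k\le\alpha k)\to Q(\alpha)$ and variance at most $1/k$. As $Q$ is strictly
increasing, $\hat\alpha_n\to\alpha_*$ in probability. Let $0<\delta<\alpha_*$. If
$|\hat\alpha_n-\alpha_*|<\delta$, the rules $\hat\tau_n$ and
$\tau_{\lfloor\alpha_*n\rfloor}$ coincide unless there is a complete record at an index $m$
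with $|m-\alpha_*n|\le\delta n+1$. A complete record is a record in the first component, so
$\Pr(I_m=1)\le1/m$. The probability of the exceptional event is thus at most
\[
\log\frac{\alpha_*+\delta}{\alpha_*-\delta}+o(1).
\]
Let $n\to\infty$ and then $\delta\downarrow0$, and apply Proposition \ref{prop:mda}.
\end{proof}

The constant in Theorem \ref{th:mda} is the best possible for rules based on ranks. If all
components of $\bfX$ are equal, then \eqref{eq:mda} holds and we are back at the classical
secretary problem. The condition $\chi>0$ cannot be dropped. The copula $F_\varepsilon$ is
in the max-domain of attraction of the distribution with independent components, and by
Proposition \ref{prop:sharp2} no rule based on ranks reaches $1/e$ for it when $\varepsilon$
is small and $n$ is large.

\end{document}
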